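\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fW}{\mathfrak W}
\newcommand{\cE}{\mathcal E}
\newcommand{\eins}{\mathbf 1}

\begin{document}
\title{With Freely Chosen Entanglement, a Conference Bit Is Worth at Most One Message Bit on Every Quantum Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare multiple access codes whose senders confer before transmitting with codes whose senders are silent. Systems are finite dimensional, messages are independent and uniform, and errors are averaged over the messages. The senders may share randomness and an entangled state of their choice. We prove that every interactive conference can be removed at an additional error $\eps$. A sender who contributed $c$ bits and $q$ qubits to it loses $c+2q+O(\log(1/\eps))$ message bits, or $c/2+q+O(\log(1/\eps))$ qubits if the message is quantum. The coefficients of $c$ and $q$ are optimal. The construction does not depend on the channel, so it covers quantum inputs, memory and jamming, for any fixed number of senders. For two senders, the Schmidt rank of the shared state at most doubles per conference qubit, and a classical conference does not increase it. For two senders with unlimited entanglement we also show that either link can be removed alone, and that on memoryless channels a noisy link or a two-way unitary interaction is worth at most its entanglement-assisted classical capacity.
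\end{abstract}

\section{Introduction}
The capacity region of the classical multiple access channel (MAC) was found by Ahlswede \cite{ahlswede} and Liao \cite{liao}. Willems \cite{willems} let the two senders hold a \emph{conference} before transmitting, over noiseless links of rates $C_1$ and $C_2$, and determined the region again. For the MAC with classical inputs and a quantum output $Z$ (the ccq-MAC), these theorems are due to Winter \cite{winter} and to Boche and N\"otzel \cite{bn}. The region in \cite{bn} is the closed union, over inputs $X,Y$ that are independent given $U$, of the rate pairs with
\begin{align}\label{eq:willems}
R_1&\le\chi(X;Z|Y,U)+C_1, & R_1+R_2&\le\chi(X,Y;Z|U)+C_1+C_2,\nonumber\\
R_2&\le\chi(Y;Z|X,U)+C_2, & R_1+R_2&\le\chi(X,Y;Z).
\end{align}
This formula says what a conference is worth. If one subtracts $C_k$ from $R_k$, stopping at zero, one obtains a pair that is achievable without any conference. In network information theory such a statement is called an edge removal property \cite{hej,kk}. It is not automatic. Cooperation through a third node can raise the sum capacity with infinite slope in the rate of its outgoing links \cite{nle}, and in the presence of a jammer an arbitrarily small conference can cause a jump \cite{wb}.

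Quantum senders can also share entanglement, which enlarges the capacity region even of classical MACs \cite{lals}. Pereg, Deppe and Boche \cite{pdb} combined entanglement with conferencing on classical MACs. They gave inner and outer bounds for classical links, and for qubit links an achievable region in which superdense coding doubles the conference rate. No analogue of (\ref{eq:willems}) is known in this setting. To our knowledge it has been open whether the gain from a conference is bounded by its rate, and even whether it vanishes with the rate.

The standard arguments do not decide this. Willems conditions on the transcript of the conference, after which the senders are independent again. For entangled senders the same conditioning leaves a shared state that depends on both messages. Guessing the transcript gives a code with exponentially small success probability, which is useless without an exponential strong converse. Teleportation even suggests that a few bits could unlock a much larger gain. We show that they cannot:
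\begin{center}\emph{If the senders may choose their shared state, a conference bit is worth\\ at most one message bit, and a conference qubit at most two.}\end{center}
This holds for independent messages, the average error criterion and conferences that end before the transmission begins. It holds on every channel, because we imitate the channel inputs themselves. Qubit links require one extra ebit per qubit, and this proviso cannot be dropped.

The idea is to run the conference in advance, on a superposition of all messages, and to make the resulting state the shared resource. A short conference leaves the other parties little information about a sender's message register. A long hash of that register is therefore decoupled from them, and the sender can force the hash to any desired value by a local unitary. The hash becomes the new message. All senders can do this at the same time, at the sum of their separate errors.

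The tools are known. Local unitaries from Uhlmann's theorem were combined in this way for communication complexity and nonlocal games by Jain, Radhakrishnan and Sen \cite{jrs} and by Jain, Pereszl\'enyi and Yao \cite{jpy}. Dupuis \cite{dupuis} used such encoders for channels with side information. Declaring a hash of a sampled sequence to be the message is the random binning method of \cite{yag}. Our leakage bound is an operator form of that of Nayak and Salzman \cite{ns}, and the hashing step is privacy amplification \cite{rk}. What we add is that these tools eliminate a conference, and so give converse theorems where no single-letter capacity formula is available.

Boche and N\"otzel asked whether the jump found in \cite{wb} has a quantum counterpart. The arbitrarily varying ccq-MAC has since been treated without conferencing \cite{dwh}. We identify the jump for every two-sender arbitrarily varying quantum MAC, even with an entangled jammer: a classical conference of vanishing rate is worth exactly as much as randomness shared by the two senders.

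Section \ref{sec:not} fixes the notation, and Section \ref{sec:def} defines encoders, channel models and rate regions. The theorems are stated in Section \ref{sec:main}. Section \ref{sec:proofs} begins with the two lemmas on which they rest and then proves them in order.

\section{Notation}\label{sec:not}
Hilbert spaces are complex and finite dimensional, and logarithms are to base two. We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$. For $a\in[0,\infty)^2$ we put $\mathrm{box}(a)=[0,a_1]\times[0,a_2]$. Maximally mixed states are denoted by $\pi$ and maximally entangled vectors by $\Phi$. Inverses are taken on supports. Entropy and mutual information are denoted by $H$ and $I$.

For positive operators let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. This quantity is additive over orthogonal blocks, and for states $2-2F(\rho,\sigma)\le\|\rho-\sigma\|_1$. We use Uhlmann's theorem in the following form. If two vectors $\varphi,\varphi'$ on $AB$, not necessarily normalized, have marginals $\rho,\rho'$ on $B$, then some unitary $U$ on $A$ satisfies $\langle\varphi'|U|\varphi\rangle=F(\rho,\rho')$. For unit vectors, the trace distance $\frac12\|\cdot\|_1$ of the corresponding states is at most $\|\varphi-\varphi'\|$.

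\section{Definitions}\label{sec:def}
\begin{definition}[Conferencing encoder]\label{def:enc}
An encoder for $K$ senders consists of the following.
\begin{enumerate}
\item Message sets $[M_1],\dots,[M_K]$. The messages are independent and uniform.
\item A finite random variable $\lambda$ known to all senders and, for each of its values, a pure state on $S_0S_1\cdots S_K$. Sender $k$ holds $S_k$. The receiver holds $S_0$, which may be trivial.
\item A conference of finitely many steps. In each step one sender applies an instrument to its own registers, chosen according to its message, $\lambda$ and all earlier announcements. It then either announces the outcome to the other senders or hands one register to another sender. The order of the steps, the alphabets and the dimensions are fixed in advance.
\item A final local operation of each sender, which yields its channel input $X_k$.
\end{enumerate}
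We let $c_k$ be the sum of the logarithms of the alphabet sizes announced by sender $k$, and $q_k$ the corresponding sum for the dimensions of the registers it hands over. The encoder is \emph{silent} if its conference has no steps.

The \emph{transcript} $T$ consists of $\lambda$ and all announcements. We put $X=S_0X_1\cdots X_K$ and write $\rho(m)$ for the state of $TX$ given the messages $m=(m_1,\dots,m_K)$. If $K=2$ and $S_0$ is trivial, the \emph{rank} of the encoder is the largest Schmidt rank among the states in item 2.
\end{definition}

\begin{definition}[Channel models and codes]
A channel model assigns to each block length $n$ a set $\fW_n$ of quantum channels from $X_1\cdots X_K$ to the receiver. A code is an encoder together with a POVM on the channel output and $S_0$. Its error is the supremum over $\fW_n$ of the average probability of decoding some message wrongly. The model \emph{admits time sharing} if two codes can be run in succession at the sum of their errors.
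\end{definition}
The memoryless model has $\fW_n=\{\mathcal N^{\otimes n}\}$. In an \emph{arbitrarily varying} model, $\mathcal N$ has a further input $J$, and $\fW_n$ arises by feeding $J^{\otimes n}$ with a state from some given set. These states may be entangled. Memoryless and compound models admit time sharing, and so do arbitrarily varying models in which all jammer states are allowed.

\begin{definition}[Rate regions]
Let $K=2$ and let $S_0$ be trivial. Let $E\in[0,\infty]$ and $C,Q\in[0,\infty)^2$. The region $\fR(E,C,Q)$ is the closure of the set of pairs $(R_1,R_2)$ for which there are codes with vanishing error and
\begin{align*}
\liminf_n\tfrac1n\log M_k\ge R_k,\qquad \mathrm{rank}\le2^{nE},\qquad c_k\le nC_k+o(n),\qquad q_k\le nQ_k.
\end{align*}
The region $\fR_0(E)$ is defined in the same way with silent encoders.
\end{definition}
Thus $\fR_0(0)$ is the region for silent senders who share randomness with each other, but not with the receiver.

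\section{Main Results}\label{sec:main}
The first theorem involves no channel. Products over the senders are abbreviated as $M=\prod_kM_k$ and $L=\prod_kL_k$.

\begin{theorem}[Removal of the conference]\label{thm:main}
Let $\cE$ be an encoder for $K$ senders, let $0<\eps<1$, and let $L_k$ be natural numbers with
\begin{align}\label{eq:L}
L_k\le\max\{1,\ (\eps/K)^2\,2^{-c_k-2q_k}M_k\}.
\end{align}
There are maps $h_k:[M_k]\to[L_k]$ and a silent encoder with message sets $[L_k]$ and output states $\rho'(j)$ such that, with $h=(h_1,\dots,h_K)$,
\begin{align}\label{eq:close}
\frac12\Big\|\frac1M\sum_m|h(m)\rangle\langle h(m)|\otimes\rho(m)-\frac1L\sum_j|j\rangle\langle j|\otimes\rho'(j)\Big\|_1\le\eps .
\end{align}
The shared random variable of the silent encoder is distributed as the transcript of $\cE$. If $\cE$ has two senders, trivial $S_0$ and rank $r$, the silent encoder has rank at most $2^{q_1+q_2}r$.
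\end{theorem}
The receiver simply keeps its decoder and applies $h$ to the result. By (\ref{eq:close}), the error grows by at most $\eps$ on all channels simultaneously. The loss of sender $k$ depends only on what it sent, however much it received.

For quantum messages we modify Definition \ref{def:enc}. Sender $k$ is given a system of dimension $M_k$ that is maximally entangled with a reference $\mathsf R_k$. The encoder is then described by its output state on $\mathsf R_1\cdots\mathsf R_KTX$.

\begin{theorem}[Removal of the conference for quantum messages]\label{thm:quantum}
Let $\cE$ be an encoder for quantum messages, let $0<\eps<1$, and let $M_k,L_k$ be powers of two with
\begin{align*}
L_k\le\max\{1,\ (\eps/K)^2\,2^{-c_k/2-q_k}M_k\}.
\end{align*}
There are factorizations $\mathsf R_k=\mathsf R_k'\mathsf R_k''$ with $\dim\mathsf R_k'=L_k$, and a silent encoder for messages of dimensions $L_k$ whose output is within trace distance $\eps$ of the marginal of the output of $\cE$ on $\mathsf R_1'\cdots\mathsf R_K'TX$. The bound on the rank in Theorem \ref{thm:main} holds here too.
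\end{theorem}
A decoder that restores the entanglement with $\mathsf R_k$ also restores that with $\mathsf R_k'$, so this is again a statement about codes for all channels.

We return to classical messages. With unlimited entanglement, one of two senders can be silenced at no cost to the other, and the interaction disappears as well.

\begin{theorem}[Removal of one link]\label{thm:one}
Let $\cE$ have two senders and trivial $S_0$, and let $0<\eps<1$. Let $L_1$ satisfy (\ref{eq:L}), and put $L_2=M_2$ and $h_2=\mathrm{id}$. There are a map $h_1$ and an encoder with message sets $[L_1],[L_2]$ for which (\ref{eq:close}) holds once the transcripts are traced out. Its whole conference is one announcement by sender $2$, from an alphabet of size $\lceil2^{c_2+2q_2}\ln(2/\eps)\rceil$. No bound on its rank is claimed.
\end{theorem}

The next theorem collects the consequences for capacity regions.

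\begin{theorem}[Capacity regions of two senders]\label{thm:regions}\mbox{}
\begin{enumerate}
\item For every channel model and all $E,C,Q$,
\begin{align*}
\fR(E,C,Q)\subset\fR_0(E+Q_1+Q_2)+\mathrm{box}(C+2Q).
\end{align*}
\item If the model admits time sharing, qubit links between initially unentangled senders satisfy
\begin{align*}
\fR_0(Q_1+Q_2)\subset\fR(0,0,Q)\subset\fR_0(Q_1+Q_2)+\mathrm{box}(2Q).
\end{align*}
\item If the model admits time sharing, then for all $C,\Delta\in[0,\infty)^2$,
\begin{align*}
\fR(\infty,C+\Delta,0)\subset\fR(\infty,C,0)+\mathrm{box}(\Delta).
\end{align*}
\item Suppose that each $\fW_n$ is a single channel, that $Q=0$, and that the receiver overhears the transcript. Then the capacity region is exactly $\fR_0(E)+\mathrm{box}(C)$, and one announcement per sender attains it.
\item In an arbitrarily varying model, let $\fR_{\mathrm{loc}}(C)$ be the region for senders who have private randomness, no shared resource, and a classical conference at rates $C\ne(0,0)$. Then
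\begin{align*}
\fR_0(0)\subset\fR_{\mathrm{loc}}(C)\subset\fR_0(0)+\mathrm{box}(C).
\end{align*}
In particular, $\fR_{\mathrm{loc}}(C)$ converges to $\fR_0(0)$ as $C$ tends to zero.
\end{enumerate}
\end{theorem}

Finally we allow the senders to confer through any isometry $V:A_0B_0\to A_1B_1$, where the systems $A_i$ belong to sender $1$ and the $B_i$ to sender $2$. Let $\kappa_1(V)$ be the supremum of
\begin{align*}
I(W;B_1B')_{\text{after }V}-I(W;B_0B')_{\text{before }V}
\end{align*}
over all finite ensembles of pure states on $A'A_0B_0B'$ with classical label $W$ and arbitrary ancillas $A',B'$. Define $\kappa_2(V)$ symmetrically.

Two cases are of interest. If $V$ is unitary, $\kappa_1$ and $\kappa_2$ are its entanglement-assisted one-way classical capacities \cite{bhls}. A noisy link $\mathcal L$ from sender $1$ to sender $2$ is covered by giving its environment to sender $1$. Then $\kappa_2=0$ by data processing. Moreover $I(W;B_1|B')\le I(WB';B_1)$ shows that $\kappa_1$ is at most the entanglement-assisted classical capacity of $\mathcal L$ \cite{bsst}.

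\begin{theorem}[Noisy links and two-way interactions]\label{thm:links}
Consider a memoryless quantum MAC with two senders who share unlimited entanglement. At block length $n$, let them confer through $n$ uses of $V$, interleaved with arbitrary local operations. Then every achievable rate pair lies in $\fR_0(\infty)+\mathrm{box}(\kappa_1(V),\kappa_2(V))$.
\end{theorem}

\begin{remark}[The coefficients are optimal]
Let the MAC ignore sender $1$ and give sender $2$ a large noiseless quantum channel. A silent sender $1$ then has rate zero. With entanglement and a conference it can pass $C_1+2Q_1$ bits or $C_1/2+Q_1$ qubits per channel use to sender $2$, who forwards them. In the same way it attains the entanglement-assisted capacity of a noisy link or a unitary.
\end{remark}

\begin{remark}[The extra entanglement is needed]
Let each sender input a qubit and a symbol from $[N]$. The channel tests whether the two qubits are in the state $\Phi$. It delivers both symbols if they are, and an erasure otherwise. Separable inputs pass with probability at most $1/2$, so each output has entropy at most $1+\log N$. This bounds the sum rate in $\fR_0(0)$. One conference qubit per use achieves $2\log N$. So a qubit can be worth arbitrarily many bits, and part 2 of Theorem \ref{thm:regions} says that all but two of them are due to the ebit it can create.
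\end{remark}

\begin{remark}[Scope]
The theorems compare regions and do not give a single-letter formula for $\fR_0(E)$. The silent encoder uses a different shared state from the original one, so we claim nothing for senders who are tied to a prescribed state. Conferences that depend on channel outputs are not covered.
\end{remark}

\section{Proofs}\label{sec:Proofs}\label{sec:proofs}
Subsection \ref{sub:leak} bounds what a conference leaks, and Subsection \ref{sub:steer} turns decoupled hashes into messages. The remaining subsections prove the five theorems.

\subsection{The purified conference}\label{sub:leak}
Fix an encoder. Give sender $k$ a message register in the state $M_k^{-1/2}\sum_{m_k}|m_k\rangle$, to be used only as a control. Dilate every local operation so that each announced outcome has a single Kraus operator. The dilating system stays with the sender who acted.

For each transcript $t$ the encoder now produces a vector $\Psi_t$ on $S_0A_1\cdots A_K$, with $\sum_t\|\Psi_t\|^2=1$. Here $A_k$ comprises everything held by sender $k$, including its message register and $X_k$. Measuring the message registers gives a uniform $m$ and leaves $TX$ in the state $\rho(m)$.

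A local Kraus operator does not increase the Schmidt rank, and handing over a register of dimension $d$ multiplies it by at most $d$. So for two senders, trivial $S_0$ and rank $r$,
\begin{align}\label{eq:rank}
\text{every $\Psi_t$ has Schmidt rank at most }2^{q_1+q_2}r.
\end{align}

Let $B_k$ consist of the classical register $T$, the system $S_0$ and all $A_i$ with $i\ne k$. It includes the other senders' message registers, still in superposition. Let $\rho_k^m$ be the state of $B_k$ given that the message register of sender $k$ is found to contain $m\in[M_k]$.

\begin{lemma}\label{lem:leak}
There is an operator $\sigma_k$ on $B_k$ such that $\tr\,\sigma_k\le2^{c_k+2q_k}$ and $\rho_k^m\le\sigma_k$ for all $m$.
\end{lemma}
\begin{proof}
We follow the conference step by step and drop the index $k$. Initially $\rho^m$ does not depend on $m$, and we take it as $\sigma$.

A step of another sender acts on $B_k$ as a quantum channel that does not depend on $m$. This includes handing a register to sender $k$, which is a partial trace. We apply the same channel to $\sigma$. An operation of sender $k$ that sends nothing leaves $\rho^m$ unchanged.

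Suppose sender $k$ announces a symbol $s$ from an alphabet of size $d$. The new state is $\sum_s|s\rangle\langle s|\otimes\rho^{m,s}$, where $\rho^{m,s}\ge0$ and $\sum_s\rho^{m,s}=\rho^m$. It is at most $\eins\otimes\sigma$, whose trace is $d\,\tr\,\sigma$.

Suppose sender $k$ hands over a register $G$ of dimension $d$. Averaging the new state over the $d^2$ Weyl unitaries on $G$ gives $\pi_G\otimes\rho^m$. One of these unitaries is the identity. Hence the new state is at most $d^2\pi_G\otimes\sigma$, whose trace is $d^2\,\tr\,\sigma$.
\end{proof}

\subsection{Steering all hashes at once}\label{sub:steer}
Given maps $h_k:[M_k]\to[L_k]$, let $P_{k,j}$ project the message register of sender $k$ onto $h_k^{-1}(j)$. Put
\begin{align*}
\rho_{k,j}=\frac1{M_k}\sum_{m\in h_k^{-1}(j)}\rho_k^m,\qquad\rho_k=\sum_j\rho_{k,j},\qquad
F_k=F\Big(\sum_j|j\rangle\langle j|\otimes\rho_{k,j},\ \pi\otimes\rho_k\Big).
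\end{align*}
Thus $F_k$ measures how close the hash is to being uniform and independent of $B_k$. If $L_k=1$, then $F_k=1$.

\begin{lemma}\label{lem:steer}
There is a silent encoder, whose senders share $t$ with probability $\|\Psi_t\|^2$ and then the state $\Psi_t/\|\Psi_t\|$, for which the left side of (\ref{eq:close}) is at most $\sum_k\sqrt{2-2F_k}$.
\end{lemma}
\begin{proof}
The marginals of $P_{k,j}\Psi_t$ and $\Psi_t$ outside $A_k$ are the blocks $T=t$ of $\rho_{k,j}$ and $\rho_k$. By Uhlmann's theorem there are unitaries $U_{k,t,j}$ on $A_k$ for which $\langle\Psi_t|P_{k,j}U_{k,t,j}|\Psi_t\rangle$ is the fidelity of these blocks. Summing over the blocks gives
\begin{align}\label{eq:overlap}
\sum_{t,j}L_k^{-1/2}\langle\Psi_t|P_{k,j}U_{k,t,j}|\Psi_t\rangle=F_k.
\end{align}
In the silent encoder, sender $k$ with message $j$ applies $U_{k,t,j}$ and feeds $X_k$ into the channel.

To compare the two encoders, introduce registers $J_k$ of dimension $L_k$ and the isometries from $A_k$ to $J_kA_k$ given by
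\begin{align*}
V_k=\sum_j|j\rangle\otimes P_{k,j},\qquad U_{k,t}=L_k^{-1/2}\sum_j|j\rangle\otimes U_{k,t,j}.
\end{align*}
Let $\Psi=\sum_t|t\rangle\otimes\Psi_t$, and let $U_k$ apply $U_{k,t}$ controlled on $t$. Then (\ref{eq:overlap}) says that
\begin{align}\label{eq:single}
\|(U_k-V_k)\Psi\|^2=2-2F_k.
\end{align}
Apart from the common control $t$, operators with different indices $k$ act on different systems. Therefore
\begin{align*}
U_1\cdots U_K-V_1\cdots V_K=\sum_{k=1}^K\Big(\prod_{i<k}U_i\prod_{i>k}V_i\Big)(U_k-V_k).
\end{align*}
The bracket is an isometry, so
\begin{align}\label{eq:hybrid}
\|U_1\cdots U_K\Psi-V_1\cdots V_K\Psi\|\le\sum_k\|(U_k-V_k)\Psi\|.
\end{align}
Now measure $T,J_1,\dots,J_K$ and discard everything else except $X$. The vector $V_1\cdots V_K\Psi$ yields the first state in (\ref{eq:close}), because the message registers are discarded. The vector $U_1\cdots U_K\Psi$ yields the second. The trace distance does not increase under this operation, so (\ref{eq:single}) and (\ref{eq:hybrid}) prove the lemma.
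\end{proof}

\subsection{Removal of the conference}\label{sub:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:steer} and (\ref{eq:rank}), it suffices to find for each $k$ a map $h_k$ with
\begin{align}\label{eq:goal}
2-2F_k\le(\eps/K)^2.
\end{align}
We may assume $L_k>1$. For $m,m'\in[M_k]$ put
\begin{align*}
\gamma(m,m')=M_k^{-2}\,\tr\big(\rho_k^{-1/2}\rho_k^m\rho_k^{-1/2}\rho_k^{m'}\big).
\end{align*}
These numbers are nonnegative and sum to one. The operators $\Lambda_m=M_k^{-1}\rho_k^{-1/2}\rho_k^m\rho_k^{-1/2}$ are positive and sum to a projection. Lemma \ref{lem:leak} therefore gives
\begin{align*}
\sum_m\gamma(m,m)=\frac1{M_k}\sum_m\tr(\Lambda_m\rho_k^m)\le\frac{\tr\,\sigma_k}{M_k}\le\frac{2^{c_k+2q_k}}{M_k}.
\end{align*}
For a uniformly random function $h_k$, two distinct messages collide with probability $1/L_k$. Hence the expectation of
\begin{align*}
\Gamma=L_k\sum_j\tr\big(\rho_k^{-1/2}\rho_{k,j}\rho_k^{-1/2}\rho_{k,j}\big)=L_k\sum_{h_k(m)=h_k(m')}\gamma(m,m')
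\end{align*}
is at most $1+x$, where $x=L_k2^{c_k+2q_k}/M_k\le(\eps/K)^2$. Fix $h_k$ with $\Gamma\le1+x$.

For the two states in the definition of $F_k$, the sandwiched R\'enyi divergence of order $2$ is $\log\Gamma$, and that of order $1/2$ is $-2\log F_k$. This divergence is nondecreasing in its order \cite{mdsft}. Thus $F_k\ge(1+x)^{-1/2}\ge1-x/2$, which is (\ref{eq:goal}).
\end{proof}

\subsection{Quantum messages}
\begin{proof}[Proof of Theorem \ref{thm:quantum}]
Dilate the encoder as in Subsection \ref{sub:leak}. This gives vectors $\Psi_t$, in which we count $\mathsf R_k$ as belonging to sender $k$, so (\ref{eq:rank}) still holds. Let $B_k$ consist of $T$ and all systems other than $\mathsf R_kA_k$.

Initially the state of $\mathsf R_kB_k$ is a product with first factor $\pi$. Each step in the proof of Lemma \ref{lem:leak} remains valid with $\mathsf R_k$ as a bystander. So the final state satisfies
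\begin{align*}
\rho_{\mathsf R_kB_k}\le\pi_{\mathsf R_k}\otimes\sigma_k,\qquad\tr\,\sigma_k\le2^{c_k+2q_k}.
\end{align*}
The decoupling theorem \cite{dbwr}, applied to a partial trace, states the following. If $\rho_{\mathsf RB}\le\eins\otimes\tau$ and $\mathsf R'$ is a Haar random tensor factor of $\mathsf R$, then
\begin{align*}
\mathbb E\,\|\rho_{\mathsf R'B}-\pi\otimes\rho_B\|_1\le\dim\mathsf R'\,\sqrt{\tr\,\tau/\dim\mathsf R}.
\end{align*}
We use this with $\tau=\sigma_k/M_k$ and obtain a factor $\mathsf R_k'$ with
\begin{align}\label{eq:dec}
2-2F(\rho_{\mathsf R_k'B_k},\pi\otimes\rho_{B_k})\le2^{c_k/2+q_k}L_k/M_k\le(\eps/K)^2
\end{align}
whenever $L_k>1$. For $L_k=1$ the left side vanishes.

The silent senders again share $t$ and $\Psi_t$. Let $N_k$ be the new message system, $\tilde{\mathsf R}_k$ its reference, and $\Xi_t=\Psi_t\otimes\bigotimes_k\Phi_{\tilde{\mathsf R}_kN_k}$. Let $V_k$ swap $\mathsf R_k'$ with $\tilde{\mathsf R}_k$. After all these swaps, $\tilde{\mathsf R}_1\cdots\tilde{\mathsf R}_KTX$ is exactly in the desired state.

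Sender $k$ cannot perform $V_k$, as it does not hold $\tilde{\mathsf R}_k$. However, consider the marginals of $V_k\Xi_t$ and $\Xi_t$ outside $\mathsf R_kA_kN_k$. Up to the common factor formed by the other senders' new messages and references, they are the blocks $T=t$ of the two states in (\ref{eq:dec}). Uhlmann's theorem gives unitaries $U_{k,t}$ on $\mathsf R_kA_kN_k$ with
\begin{align*}
\sum_t\|(U_{k,t}-V_k)\Xi_t\|^2\le(\eps/K)^2.
\end{align*}
Sender $k$ applies $U_{k,t}$ and transmits $X_k$. Operators with different $k$ act on different systems, so the estimate (\ref{eq:hybrid}) applies and bounds the total error by $\eps$.
\end{proof}

\subsection{Removal of one link}
\begin{proof}[Proof of Theorem \ref{thm:one}]
Choose $h_1$ satisfying (\ref{eq:goal}), and take the unitaries $U_{1,t,j}$ from the proof of Lemma \ref{lem:steer}. For $m\in[M_2]$ define the unit vector
\begin{align*}
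\Psi^m=\sqrt{M_2}\sum_t|t\rangle|t\rangle\otimes P_{2,m}\Psi_t,
\end{align*}
in which each sender holds one copy of $t$.

Suppose first that the senders share $\Psi^m$ whenever the message of sender $2$ is $m$. Sender $1$, with message $j$, applies $U_{1,t,j}$ controlled on its copy of $t$, and both transmit. The joint state of the messages and $X$ is then the one obtained from $U_1V_2\Psi$. Since $V_2$ is an isometry, (\ref{eq:single}) gives
\begin{align*}
\|U_1V_2\Psi-V_1V_2\Psi\|=\|(U_1-V_1)\Psi\|\le\eps/2.
\end{align*}
So (\ref{eq:close}) holds with $\eps/2$ under this supposition.

It remains to prepare $\Psi^m$, which we do by rejection sampling as in \cite{jrs}. The marginal of $\Psi^m$ on the side of sender $1$ is $\rho_2^m$, and $\rho_2^m\le\sigma_2$ by Lemma \ref{lem:leak}. Let the senders share $G=\lceil2^{c_2+2q_2}\ln(2/\eps)\rceil$ copies of a purification of $\sigma_2/\tr\,\sigma_2$.

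Because $\rho_2^m\le\sigma_2$, sender $2$ has a two-outcome measurement on each copy that succeeds with probability $1/\tr\,\sigma_2$ and then leaves a purification of $\rho_2^m$. It can turn that purification into $\Psi^m$ locally. It measures all copies and announces the index of the first success, or an arbitrary index if there is none. For every $m$, the probability of no success is at most $\exp(-G/\tr\,\sigma_2)\le\eps/2$. This adds at most $\eps/2$ to the trace distance.
\end{proof}

\subsection{Capacity regions}
\begin{proof}[Proof of Theorem \ref{thm:regions}]
\emph{Part 1.} Take codes achieving $(R_1,R_2)$. Apply Theorem \ref{thm:main} with $\eps=1/n$ and the largest admissible $L_k$. The resulting silent codes have vanishing error, rank at most $2^{n(E+Q_1+Q_2)}$, and rates at least $(R_k-C_k-2Q_k)^+$. The regions are closed and closed under decreasing the rates, so the inclusion follows.

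\emph{Part 2.} The second inclusion is part 1. For the first we may assume $Q_1+Q_2>0$. Split the block into two pieces of lengths $n_k=\lfloor nQ_k/(Q_1+Q_2)\rfloor$, and use a silent code of entanglement rate $Q_1+Q_2$ on each. For piece $k$, sender $k$ prepares the shared state locally and hands over one half, compressed to its support. This takes at most $nQ_k$ qubits.

\emph{Part 3.} It suffices to lower one conference rate at a time, so let $\Delta=(\delta,0)$ with $\delta>0$. Suppose $(R_1,R_2)$ is achieved at conference rates $(C_1+\delta,C_2)$. Theorem \ref{thm:one} with $\eps=1/n$ shows that $((R_1-C_1-\delta)^+,R_2)$ is achieved at conference rates $(0,C_2)$. Use the first code for a fraction $C_1/(C_1+\delta)$ of the time and the second for the rest. The conference rates are then $(C_1,C_2)$. The message rates are at least $(R_1-\delta)^+$ and $R_2$.

\emph{Part 4.} For the direct part, sender $k$ announces $\lfloor nC_k\rfloor$ additional message bits and otherwise uses a silent code. For the converse, note that (\ref{eq:close}) includes $T$. The argument of part 1 thus gives silent codes whose decoder uses $T$. In these codes $T$ is independent of the messages. As there is only one channel, we can fix a value of $T$ for which the error is at most its average. This leaves an ordinary silent code of rank at most $2^{nE}$.

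\emph{Part 5.} The second inclusion is part 1. For the first we use Ahlswede's elimination of randomness \cite{ahlswede-elim}, in the form that applies to quantum jammers \cite{bdnw}. Take a silent code of rank one. Given $\lambda$, its error against a jammer state $\zeta$ is $\tr(\zeta D_\lambda)$ for an operator $0\le D_\lambda\le\eins$ on $J^{\otimes n}$.

The matrix Hoeffding inequality \cite{tropp} concerns $G$ independent centered Hermitian $d\times d$ matrices of norm at most one. It says that the largest eigenvalue of their mean exceeds $\eta$ with probability at most $d\,e^{-G\eta^2/8}$. For $G=n^2$, $\eta=n^{-1/4}$ and $d=(\dim J)^n$, this bound is below one for large $n$. So there are values $\lambda_1,\dots,\lambda_G$ with
\begin{align*}
\frac1G\sum_iD_{\lambda_i}\le\mathbb E\,D_\lambda+n^{-1/4}\eins.
\end{align*}
One sender draws $i\in[G]$ privately and announces it, using $2\log n$ bits. Both then prepare their parts of the product state belonging to $\lambda_i$. The decoder does not depend on $\lambda$, and the error grows by at most $n^{-1/4}$ against every $\zeta$.
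\end{proof}

\subsection{Noisy links and two-way interactions}
\begin{proof}[Proof of Theorem \ref{thm:links}]
Take a code of block length $n$ and error $\eta$. Let $W_k$ denote the message of sender $k$ and $\hat W_k$ its estimate. Purify the code as in Subsection \ref{sub:leak}, giving each sender a coherent copy of $\lambda$, so that $T$ is trivial.

Initially $I(W_k;B_k)=0$. Local isometries do not change this quantity. Given $W_k$ the overall state is pure, so each use of $V$ raises it by at most $\kappa_k(V)$. Together with Fano's inequality, this gives
\begin{align}\label{eq:diff}
H(W_k|B_k)-H(W_k|\hat W_k)\ge(1-\eta)\log M_k-n\kappa_k(V)-1.
\end{align}

Run the code $\ell$ times independently and fix $\delta>0$. Let $h_k=(h_k',h_k'')$ be a uniformly random function from $[M_k]^\ell$ to $[L_k']\times[L_k'']$, where
\begin{align*}
L_k'=\big\lfloor2^{\ell(H(W_k|B_k)-H(W_k|\hat W_k)-3\delta)}\big\rfloor,\qquad L_k''=\big\lceil2^{\ell(H(W_k|\hat W_k)+\delta)}\big\rceil.
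\end{align*}
If the first exponent is not positive, we instead take $h_k$ constant and give sender $k$ rate zero. For the other senders we use two standard facts about random functions, valid in expectation as $\ell\to\infty$.
\begin{itemize}
\item A hash of $W_k^\ell$ at a rate below $H(W_k|B_k)$ becomes uniform and independent of $B_k^{\otimes\ell}$ in trace distance \cite{rk}. Hence $F_k\to1$.
\item A hash of $W_k^\ell$ at a rate above $H(W_k|\hat W_k)$, together with $\hat W_k^\ell$, determines $W_k^\ell$ with vanishing error \cite{sw}. Hence a receiver who is told $h_k''(W_k^\ell)$ can compute $h_k'(W_k^\ell)$.
\end{itemize}
By Markov's inequality there are functions with both properties.

The proof of Lemma \ref{lem:steer} uses only the final purified state, so it applies here. It gives a silent encoder with messages $(j_k',j_k'')$. A receiver who is told $(j_1'',j_2'')$ decodes $(j_1',j_2')$ with vanishing average error. Fix the pair $(j_1'',j_2'')$ for which this error is smallest. We obtain a silent code of block length $n\ell$ with message sets $[L_k']$. Other block lengths are handled by leaving fewer than $n$ channel uses idle.

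By (\ref{eq:diff}), the rates are asymptotically at least
\begin{align*}
\Big((1-\eta)\frac{\log M_k}n-\kappa_k(V)-\frac{1+3\delta}n\Big)^+.
\end{align*}
Letting $n\to\infty$ along codes that achieve $(R_1,R_2)$ shows that the pair with entries $(R_k-\kappa_k(V))^+$ lies in $\fR_0(\infty)$.
\end{proof}

\end{document}
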